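# Survival Analysis beyond Density Estimation: Minimax Rates under a Known Smooth Copula

Claude

*Autonomous unpublished manuscript*

## Abstract

When the copula of $K$ competing risks is known, individual survival functions can be computed from an estimate of the conditional density of the censored observation. We determine how far this reduction can be improved when only one risk is of interest. We assume a smooth copula, densities that are Lipschitz in time, a covariate density bounded above and below, and a follow-up interval on which survival stays bounded away from zero. The risk of interest is $\alpha$-Hölder in $d$ covariates, and the loss is the $L^1$ error of its survival curve at a fixed covariate value.

Suppose first that this risk is not independent of the others. Given a black-box density estimate with uniform $L^1$ error $\varepsilon$ and $n$ further observations, the minimax error is of order $\varepsilon^2+\min\{\varepsilon,n^{-1/(2+d/\alpha)}\}$. If instead the other risks and the unknown covariate density are $\beta$-Hölder with $0<\beta\le\alpha$, it is of order
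$$\max\Big\{n^{-1/(2+d/\alpha)},\ n^{-1/(1+\frac d{2\alpha}+\frac d{4\beta})}\Big\}.$$
The term $\varepsilon^2$ and the second rate disappear if the risk of interest is independent of the others, and for no other smooth copula.

## 1 Introduction

In survival analysis with $K$ competing risks, one observes a covariate vector $X$, the earliest of $K$ latent times $T_1,\dots,T_K$, and the index of that time. Right censoring is the case $K=2$. The distributions $F_k(t|x)=\Pr(T_k\le t\mid X=x)$ are not identified without information on the dependence (Tsiatis, 1975), and a standard remedy is to assume a copula (Zheng & Klein, 1995; Carrière, 1995).

Yanagisawa & Akiyama (2025) use this assumption to reduce survival analysis to density estimation. Their Step 1 estimates the conditional law of the observation, which they call the censored joint distribution (CJD). Their Step 2 converts the estimate into $F_1,\dots,F_K$. For $K=2$, their Theorem 2 bounds the Wasserstein error at a fixed $x$ by a term linear in the Step 1 error plus a term that depends on the time grid. They leave the comparison with minimax lower bounds for future work.

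The reduction estimates all $K$ marginals, although usually only $F_1$ is wanted. The other marginals can be much harder to learn. For example, mortality may vary smoothly with a patient's characteristics while dropout varies erratically. Under independent censoring this does no harm, because the hazard of $T_1$ can be estimated without modelling the censoring. We study what happens under other copulas. We assume throughout that the copula is smooth and that survival probabilities stay bounded away from zero during follow-up. Section 2 gives the full assumptions.

**Q1: Can the linear dependence on the Step 1 error be improved?** Yes, from $\varepsilon$ to $\varepsilon^2$, up to the usual regression error for $F_1$. This requires a fresh sample and smoothness of $F_1$ in $x$. If risk 1 is not independent of the others, no procedure improves on $\varepsilon^2$ without further information about them (Theorem 1).

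**Q2: What is the best rate if the other risks have some smoothness?** Let risk 1 be $\alpha$-smooth and not independent of the others. Let the other risks and the covariate density be $\beta$-smooth, with $0<\beta\le\alpha$. The minimax rate is then the one displayed in the abstract, with no logarithmic factor (Theorem 2). It is attained by adding a third step to the two-step algorithm.

**Q3: Is there a smooth dependent copula under which rough censoring is harmless?** No. The lower bounds hold for every smooth copula in which risk 1 is not independent of the rest. In particular, they hold for every bivariate Frank copula with a nonzero parameter.

Existing conditional copula-graphic estimators, such as those of Braekers & Veraverbeke (2005) and Sobhan & Acar (2026), smooth the observed law and then invert it. To our knowledge, no minimax result for this model has separated the smoothness of the target from that of the other risks.

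The closest result concerns a different problem. Kennedy et al. (2024) obtained the rate formula in Q2 for conditional treatment effects, building on the variance estimation results of Shen et al. (2020). We borrow the localized mixture from these papers, and the clustering of design points from the latter. Their targets are defined by bilinear moment conditions, whereas ours solves a nonlinear differential equation. Matching the variance of a perturbation is therefore not enough for our construction, and we control its whole distribution. We also have to show that the relevant curvature is nonzero for every dependent copula.

Our upper bounds adapt known ideas as well. Third-order expansions of integral functionals go back to Birgé & Massart (1995), Kerkyacharian & Picard (1996) and Tchetgen et al. (2008). The black-box formulation follows Balakrishnan et al. (2023). Its estimator is a pseudo-outcome regression in the style of Kennedy (2023). Under independence we use a local polynomial Nelson–Aalen estimator, as in Li & Doss (1995).

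## 2 Preliminaries

**Observations.** Let $K\ge2$, $X\in[0,1]^d$, $T=\min_kT_k$ and $\Delta=\arg\min_kT_k$. Follow-up ends at time 1. We put $Y=(T,\Delta)$ if $T\le1$ and $Y=*$ otherwise, and observe $n$ independent copies of $(X,Y)$.

Let $\nu$ be Lebesgue measure on each of the $K$ copies of $[0,1]$, plus a unit mass at $*$. Write $\mathcal E=L^1(\nu)$, with norm $\|\cdot\|$.

**Survival copula.** Put $S_k=1-F_k$ and $S=(S_1,\dots,S_K)$, and let $f_k$ be the density of $F_k$ on $[0,1]$. In this paper $C$ denotes the known *survival* copula:
$$\Pr(T_1>t_1,\dots,T_K>t_K\mid x)=C\big(S_1(t_1|x),\dots,S_K(t_K|x)\big).$$
Subscripts on $C$ denote partial derivatives. Risk 1 is *independent* if $C(u)=u_1C(1,u_2,\dots,u_K)$ for all $u$, and *dependent* otherwise.

**Assumption 1.** *The copula $C$ agrees on $(0,1]^K$ with a $C^\infty$ function defined on a neighborhood of that set, and $C_k>0$ on $(0,1]^K$ for every $k$.*

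The Frank copulas and the Clayton copulas with positive parameter satisfy this assumption. The conditional density $v(x)\in\mathcal E$ of $Y$ is given by the classical formula
$$v(t,k|x)=f_k(t|x)\,C_k(S(t|x)),\qquad v(*|x)=C(S(1|x)).\tag{1}$$
We write $p$ for the density of $X$, and $q(x)=p(x)v(x)$ for the joint density.

**Hölder classes.** Let $g$ map a cube into a Banach space, let $s>0$, and put $k=\lceil s\rceil-1$. The norm $\|g\|_s$ is the maximum of the sup norms of the derivatives of order at most $k$ and the $(s-k)$-Hölder constants of those of order $k$. We use three standard facts.

- **(H1)** On a cube of side $h$, $g$ is within $O(h^s\|g\|_s)$ of its Taylor polynomial of degree $k$.
- **(H2)** Bounds on $\|\cdot\|_s$ are preserved by products, and by composition with smooth maps whose derivatives are bounded on bounded sets.
- **(H3)** If $h\le1$ and the derivatives of order $j$ are $O(Ah^{-j})$ for $0\le j\le k+1$, then $\|g\|_s=O(Ah^{-s})$.

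We regard $f_k$ as a map from $x$ to $C[0,1]$ with the sup norm.

**Definition 1.** *Fix $0<\beta\le\alpha$ and $L>1$. The model $\mathcal P_0$ consists of all measurable $P=(p,f_1,\dots,f_K)$ such that:*

1. *$1/L\le p\le L$;*
2. *for all $k$ and $x$, the function $f_k(\cdot|x)$ is $L$-Lipschitz with values in $[0,L]$, and $S_k(1|x)\ge1/L$;*
3. *$\|f_1\|_\alpha\le L$.*

*The model $\mathcal P_\beta$ also requires $\|p\|_\beta\le L$ and $\|f_k\|_\beta\le L$ for $k\ge2$.*

By (1), $v$ is uniformly bounded and Lipschitz in $t$ on $\mathcal P_0$. By (H2), $\|q\|_\beta$ is bounded on $\mathcal P_\beta$.

**Loss and rates.** Fix $x_0\in[0,1]^d$. The loss is
$$\mathcal L(\hat F,P)=\int_0^1|\hat F(t)-F_1(t|x_0)|\,dt.$$
When $\hat F$ is a distribution function, this is the Wasserstein distance between the estimated and true laws of $\min(T_1,1)$. We put
$$\sigma_n=n^{-1/(2+d/\alpha)},\qquad \rho_n=\max\Big\{\sigma_n,\ n^{-1/(1+\frac d{2\alpha}+\frac d{4\beta})}\Big\},\qquad m=\lceil\alpha\rceil-1.$$
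Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $C,K,d,\alpha,\beta,L$.

**CJD bins and projections.** Divide each copy of $[0,1]$ into $B$ equal bins, and let $\{*\}$ be one more bin. If $Y_i$ falls in the bin $R$, put $Z_i^B=\mathbb 1_R/\nu(R)\in\mathcal E$. Then
$$\|Z_i^B\|=1,\qquad \mathbb E[Z_i^B\mid X_i=x]=A_Bv(x),\qquad\|A_Bv(x)-v(x)\|\lesssim1/B,\tag{2}$$
where $A_B$ averages over bins and is a contraction on $\mathcal E$. We abbreviate $Z_i=Z_i^n$.

For dyadic $h$, the *$h$-cells* are the dyadic cubes of side $h$ in $[0,1]^d$. Let $\Pi_h$ be the orthogonal projection onto functions that are polynomials of degree at most $2m$ on each $h$-cell. Its kernel $\kappa_h(x,x')$ is $O(h^{-d})$ and vanishes unless $x$ and $x'$ share a cell. Hence $\Pi_h$ acts boundedly on $\mathcal E$-valued functions in the sup norm. By (H1), $\Pi_hg-g=O(h^\beta)$ whenever $\|g\|_\beta$ is bounded on each cell.

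## 3 Three-Step Algorithm

We describe the estimator for $\mathcal P_\beta$. Split the sample into folds $I_0,\dots,I_3$ of size $N=\lfloor n/4\rfloor$. With $\rho=\rho_n$, define the scales
$$H=\rho^{1/\alpha},\quad h_0=\rho^{1/(4\beta)},\quad h_1=\rho^{1/\beta},\quad h_2=\min\{\rho^{1/(2\beta)},H\},\quad h_3=\min\{\rho^{3/(8\beta)},H\},$$
each rounded down to a power of two. They satisfy $h_1\le h_2\le h_3\le\min\{h_0,H\}$.

### 3.1 Step 1: Density Estimation

With $B_0=\lceil\rho^{-1/4}\rceil$, compute the pilot estimate
$$\hat q(x)=\frac1N\sum_{i\in I_0}\kappa_{h_0}(x,X_i)Z_i^{B_0}.$$

### 3.2 Step 2: Computation of the Marginal Distribution

We use the continuous-time form of the inversion (Carrière, 1995). Choose smooth compactly supported functions $W_k$ on $\mathbb R^K$ with $W_k=1/C_k$ on $[1/L,1]^K$. For $g\in\mathcal E$, let $\Sigma(g)$ be the solution $S$ of
$$S_k(t)=1-\int_0^tW_k(S(s))\,g(s,k)\,ds,\qquad k=1,\dots,K.\tag{3}$$
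Choose a smooth compactly supported $\chi$ with $\chi(s)=1/s$ on $[1/L,L]$, and define
$$G_t(g)=1-\Sigma\Big(\chi\big({\textstyle\int}g\,d\nu\big)\,g\Big)_1(t).$$

**Lemma 1.** *Under Assumption 1, $G_t:\mathcal E\to\mathbb R$ is infinitely Fréchet differentiable. It and each of its derivatives are bounded on bounded sets, uniformly in $t\in[0,1]$. For $P\in\mathcal P_0$,*
$$G_t(v(x))=G_t(q(x))=F_1(t|x).$$

The proof is in Appendix A. A two-step estimator would stop here and return $G_t(\hat q(x_0))$.

### 3.3 Step 3: Correction and Averaging

For $s=1,2,3$, estimate the error of the pilot at resolution $h$ by
$$\hat e^{\,s}_h(x)=\frac1N\sum_{i\in I_s}\kappa_h(x,X_i)Z_i-\hat q(x).$$
Let $Q$ be the $H$-cell containing $x_0$. Let $w$ be the polynomial of degree at most $m$ such that $\int_Qwg=g(x_0)$ for every polynomial $g$ of degree at most $m$. By scaling, $|w|\lesssim H^{-d}$ on $Q$. The estimator is
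$$\hat F(t)=\int_Qw\,\Big\{G_t+DG_t[\hat e^{\,1}_{h_1}]+\tfrac12D^2G_t[\hat e^{\,1}_{h_1},\hat e^{\,2}_{h_2}]+\tfrac16D^3G_t[3\hat e^{\,1}_{h_1}-2\hat e^{\,1}_{h_3},\hat e^{\,2}_{h_3},\hat e^{\,3}_{h_3}]\Big\}\,dx,\tag{4}$$
clipped to $[0,1]$. Here $G_t$ and its derivatives are evaluated at $\hat q(x)$.

**Remarks.** Step 1 remains model-agnostic. Any estimator of $q$ whose uniform error is $O(\rho^{1/4})$ with probability $1-O(\rho)$ can serve as the pilot after $\Pi_{h_0}$ is applied to it. The output can be made monotone by increasing rearrangement, which does not increase the loss.

## 4 Theoretical Analysis

We first treat Step 1 as a black box. The statistician receives a measurable map $\tilde v:[0,1]^d\to\mathcal E$, a bound $\varepsilon$ on its error, and $n$ fresh observations. The best achievable guarantee is
$$\mathcal R_n(\varepsilon)=\sup_{\tilde v}\ \inf_{\hat F}\ \sup\Big\{\mathbb E_P\,\mathcal L(\hat F,P):\ P\in\mathcal P_0,\ \sup_x\|v(x)-\tilde v(x)\|\le\varepsilon\Big\}.$$
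Yanagisawa & Akiyama (2025) assume an error of at most $\epsilon$ in each bin probability. If this holds for all $x$, it gives $\varepsilon\lesssim B\epsilon+1/B$.

**Theorem 1.** *Suppose that Assumption 1 holds and $L\ge L_0(C,K,d,\alpha)$. For all large $n$, uniformly in $0<\varepsilon\le1$,*
$$\mathcal R_n(\varepsilon)\asymp\begin{cases}\varepsilon^2+\min\{\varepsilon,\sigma_n\}&\text{if risk 1 is dependent},\\ \min\{\varepsilon,\sigma_n\}&\text{if risk 1 is independent}.\end{cases}$$

The second theorem replaces the black box by smoothness assumptions.

**Theorem 2.** *Suppose that Assumption 1 holds, $0<\beta\le\alpha$, and $L\ge L_0(C,K,d,\alpha,\beta)$. For all large $n$,*
$$\inf_{\hat F}\sup_{P\in\mathcal P_\beta}\mathbb E_P\,\mathcal L(\hat F,P)\asymp\begin{cases}\rho_n&\text{if risk 1 is dependent},\\ \sigma_n&\text{if risk 1 is independent}.\end{cases}$$
*The estimator (4) has risk $O(\rho_n)$. The lower bounds hold even if $X$ is known to be uniform.*

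The upper bounds are proved in Appendix B and the lower bounds in Appendix C.

The density $v(x_0)$ cannot be estimated faster than $n^{-1/(2+d/\beta)}$ (Appendix C.3). The same limit therefore applies to any guarantee proportional to the Step 1 error. The rate $\rho_n$ is polynomially smaller whenever $\alpha>\beta$. On the other hand, $\rho_n$ is polynomially larger than $\sigma_n$ exactly when
$$\frac d{4\beta}>1+\frac d{2\alpha}.\tag{5}$$
For example, take $d=8$, $\alpha=4$ and $\beta=1/2$. Density estimation is limited to $n^{-1/18}$. The optimal rate for the survival function is $n^{-1/6}$ if risk 1 is dependent, and $n^{-1/4}$ if it is independent. The strength of the dependence affects the constants but not the exponents.

The lower bounds use only that $C$ is smooth, with $C_k>0$, on the *open* cube. They therefore also apply to Gumbel and nonsingular Gaussian copulas, for which we do not claim the upper bounds.

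## 5 Indistinguishable Models

The lower bounds rest on one observation. If a competing risk oscillates rapidly in $x$, the data reveal only the average of the observed laws. Step 2 is nonlinear, so this average belongs to a model with a different $F_1$. The next lemma supplies the nonlinearity.

**Lemma 2.** *If risk 1 is dependent, there are $j\ge2$ and $u^*\in(0,1)^K$ such that*
$$C_{1jj}(u^*)\ne\frac{C_{1j}(u^*)\,C_{jj}(u^*)}{C_j(u^*)}.\tag{6}$$

*Proof.* Suppose that equality holds on $(0,1)^K$ for every $j\ge2$, and fix $j$. Then $a=C_{1j}/C_j$ does not depend on $u_j$. Neither does $b=C_1-aC$, since $\partial_jb=0$.

Let $u_j\downarrow0$. Then $C\to0$, so $C_1\to b$ and $b\ge0$. Since $\int_0^1C_1\,du_1\le u_j$, Fatou's lemma gives $\int_0^1b\,du_1=0$. By continuity, $b=0$.

Thus $\partial_1\log C=a$ is free of $u_j$, and this holds for every $j\ge2$. Hence $C$ is a function of $u_1$ times a function of the other coordinates. Continuity and $C(u_1,1,\dots,1)=u_1$ show that risk 1 is independent. ∎

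Relabel the risks so that $j=2$, and let $\mathbf e_k$ be the $k$-th unit vector. Put $S_k^*(t)=(u_k^*)^{2t}$, so that $S^*(1/2)=u^*$. Take a smooth $\gamma:[0,1]\to[0,1]$ supported in $(1/4,3/4)$ with $\gamma(1/2)=1$. For small $|z|$,
$$S^z(t)=S^*(t)+z\gamma(t)\mathbf e_2$$
is a vector of survival functions on $[0,1]$. Let $v^z$ be its observed density (1), and define
$$\bar v^\delta=\frac1{2\pi}\int_0^{2\pi}v^{\delta\cos\theta}\,d\theta.$$

**Lemma 3.** *One can choose $\gamma$ so that the following holds. For small $|\delta|$, $\bar v^\delta$ is the observed density, under the same copula, of a vector of survival functions $\bar S^\delta$. This vector is smooth in $(t,\delta)$, even in $\delta$, and satisfies $\bar S^0=S^*$ and*
$$\int_0^1|\bar S_1^\delta(t)-S_1^*(t)|\,dt\gtrsim\delta^2.$$

To make the averaging exact at every $x$, we use a random phase. Take a smooth $\phi:\mathbb R^d\to[0,1]$ that equals 1 on $[-\frac12,\frac12]^d$ and is supported in $(-1,1)^d$. Let $(\Theta_l)_{l\in\mathbb Z^d}$ be independent and uniform on $[0,2\pi]$. For parameters $r$, $H=r^{1/\alpha}$ and $h\le H$, put
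$$\Theta(x)=\sum_l\Theta_l\,\phi(x/h-l),\qquad\delta(x)=\sqrt r\,\phi\big((x-x_0)/H\big).$$
At every $x$, some coefficient $\phi(x/h-l)$ equals 1. Therefore $\Theta(x)$ is exactly uniform modulo $2\pi$. With $X$ uniform, define
$$\bar P:\ S(\cdot|x)=\bar S^{\delta(x)},\qquad\qquad P_\Theta:\ S(\cdot|x)=S^{\delta(x)\cos\Theta(x)}.$$

**Proposition 1.** *Suppose that risk 1 is dependent, $L\ge L_0$, and $r$ and $nh^d$ are below sufficiently small constants. Then:*

1. *$\bar P$ and every $P_\Theta$ belong to $\mathcal P_0$ and satisfy $\sup_x\|v(x)-v^0\|\lesssim\sqrt r$. They belong to $\mathcal P_\beta$ if $h\ge r^{1/(2\beta)}$.*
2. *All $P_\Theta$ have the same $F_1(\cdot|x_0)$, and its $L^1$ distance from that of $\bar P$ is $\gtrsim r$.*
3. *$\mathrm{KL}\big(\mathbb E_\Theta P_\Theta^{\otimes n}\,\big\|\,\bar P^{\otimes n}\big)\lesssim n^2H^dh^dr^2$.*

Lemma 3 and Proposition 1 are proved in Appendix C.

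## 6 Conclusion

Under the stated assumptions, one survival function can be estimated more accurately than the censored joint distribution from which it is computed. A black-box error can be squared, but under a dependent copula it cannot be reduced further.

Our estimators use $\alpha$, $\beta$ and $L$, and we do not treat adaptation or the tail where survival probabilities vanish. We also leave open the rate in Theorem 2 when the covariate density is rougher than the competing risks. Hou & Li (2026) and Aronow & Lopatto (2026) study the role of design smoothness for treatment effects and variances, respectively.

## A Smoothness of Step 2

*Proof of Lemma 1.* On $C([0,1];\mathbb R^K)\times\mathcal E$, define
$$\Psi(S,g)_k(t)=S_k(t)-1+\int_0^tW_k(S(s))\,g(s,k)\,ds.$$
The $W_k$ are bounded and Lipschitz. Picard iteration therefore gives a unique zero $S=\Sigma(g)$, with sup norm $O(1+\|g\|)$.

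The map $\Psi$ is smooth, and its derivatives are bounded when $\|g\|$ is bounded. Moreover, $D_S\Psi=I+\mathcal V$, where
$$|\mathcal V\xi(t)|\le c\int_0^t|\xi(s)|\sum_k|g(s,k)|\,ds.$$
Iterating gives $\|\mathcal V^j\|\le(c\|g\|)^j/j!$. Hence $D_S\Psi$ has an inverse of norm at most $\exp(c\|g\|)$, and $\Sigma$ is smooth by the implicit function theorem.

Differentiating $\Psi(\Sigma(g),g)=0$ a total of $j$ times expresses $D^j\Sigma$ through this inverse, the derivatives of $\Psi$, and lower derivatives of $\Sigma$. By induction, every derivative is bounded on bounded sets. The map $g\mapsto\chi(\int g\,d\nu)g$ has the same property, and so does $G_t$.

Finally, this last map sends both $v(x)$ and $q(x)$ to $v(x)$. By (1), $S(\cdot|x)$ solves (3) with $g=v(x)$. ∎

## B Proofs of the Upper Bounds

In each case we bound $\mathbb E|\hat F(t)-F_1(t|x_0)|$ uniformly in $t$. All estimates are clipped to $[0,1]$. This does not increase the error, and an exceptional event then contributes at most its probability.

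### B.1 The Three-Step Algorithm

We show that (4) has risk $O(\rho)$ on $\mathcal P_\beta$. The definition of $\rho$ gives
$$n\ge\rho^{-2-d/\alpha},\qquad n\ge\rho^{-1-\frac d{2\alpha}-\frac d{4\beta}}.\tag{7}$$

**The pilot.** Put $\eta=\rho^{1/4}\asymp h_0^\beta$. By (2), $\mathbb E\hat q=\Pi_{h_0}A_{B_0}q$, which is uniformly within $O(\eta)$ of $q$.

On a given $h_0$-cell, write $\kappa_{h_0}(x,x')=h_0^{-d}\sum_lb_l(x)b_l(x')$, a sum over $O(1)$ bounded polynomials. On this cell,
$$\|\hat q(x)-\mathbb E\hat q(x)\|\lesssim\sum_{l}\sum_R|D_{l,R}|,$$
where $R$ runs over the bins and $D_{l,R}$ is the centered average of
$$h_0^{-d}\,b_l(X_i)\,\mathbb 1\{X_i\in\text{cell},\ Y_i\in R\}.$$
These summands are $O(h_0^{-d})$ and have variance $O(h_0^{-d}\nu(R))$. Since $\nu(R)\gtrsim\eta$, Bernstein's inequality and (7) give
$$\Pr\big(|D_{l,R}|>\eta\,\nu(R)\big)\le2\exp(-c\,nh_0^d\eta^3)\le2\exp(-c'\rho^{-1/4}).$$
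The number of cells and bins is polynomial in $1/\rho$, and $\sum_R\nu(R)=K+1$. So, with probability $1-O(\rho)$,
$$\sup_x\|\hat q(x)-q(x)\|\lesssim\eta.\tag{8}$$
From now on we condition on a fold $I_0$ for which (8) holds.

On each $h_0$-cell, $\hat q$ differs from the Taylor polynomial of $q$ by a polynomial of bounded degree and size $O(h_0^\beta)$. Equivalence of norms on polynomials, together with (H3), shows that $\|\hat q\|_\beta\lesssim1$ on each cell.

Put $e=A_nq-\hat q$ and $e_h=\Pi_he$. Then $\sup_x\|e(x)\|\lesssim\eta$, and $\|e\|_\beta\lesssim1$ on each $h_0$-cell. For $h\le h_0$ we have $\Pi_h\hat q=\hat q$, and hence
$$\mathbb E\,\hat e^{\,s}_h=e_h,\qquad\sup_x\|e(x)-e_h(x)\|\lesssim h^\beta.\tag{9}$$

**Bias.** By Lemma 1, (2) and Taylor's formula, with derivatives evaluated at $\hat q(x)$,
$$F_1(t|x)=G_t+DG_t[e]+\tfrac12D^2G_t[e,e]+\tfrac16D^3G_t[e,e,e]+O(\eta^4+1/n).\tag{10}$$
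The remainder is $O(\rho)$. We also have $\int_Q|w|\lesssim1$, and by (H1),
$$\int_Qw(x)F_1(t|x)\,dx=F_1(t|x_0)+O(H^\alpha)=F_1(t|x_0)+O(\rho).$$

The folds are independent, so the mean of (4) is obtained by replacing each $\hat e^{\,s}_h$ with $e_h$. By (9), replacing $e_{h_1}$ with $e$ then costs $O(\rho)$. It remains to compare the quadratic and cubic terms with those in (10).

For the quadratic term, put $\Phi(x)=D^2G_t(\hat q(x))[e(x),\cdot\,]\in\mathcal E^*$. By (H2), $\|\Phi\|_\beta\lesssim1$ on each $h_0$-cell. Let $\Phi_0$ be its piecewise Taylor approximation on the $h_2$-cells. Then $w\Phi_0$ is a polynomial of degree at most $2m$ on each $h_2$-cell of $Q$, so it is orthogonal to $e-e_{h_2}$. Therefore
$$\Big|\int_Qw\,\Phi[e-e_{h_2}]\Big|=\Big|\int_Qw\,(\Phi-\Phi_0)[e-e_{h_2}]\Big|\lesssim h_2^{2\beta}\lesssim\rho.$$

For the cubic term, write $M=D^3G_t(\hat q(x))$, $a=e_{h_3}$ and $b=e-a$. Since $M$ is symmetric,
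$$M[e,e,e]-M[3e-2a,a,a]=3M[a,b,b]+M[b,b,b].$$
Both $a$ and $b$ are $O(\eta)$, and $b=O(h_3^\beta)$. So the right side is $O(\eta h_3^{2\beta})=O(\rho)$. The total bias is $O(\rho)$.

**Variance.** Write $\hat e^{\,s}_h=e_h+\xi^s_h$ and expand (4) by multilinearity. The centered estimator is a sum of $O(1)$ terms
$$U=\int_Qw(x)\,M_x[\xi_1(x),\dots,\xi_j(x)]\,dx,\qquad j\in\{1,2,3\}.$$
Here $M_x$ is a bounded $j$-linear form that is fixed given $I_0$. The $\xi_i$ come from distinct folds and have resolutions $l_1\le\dots\le l_j\le H$.

For independent observations numbered $1,\dots,j$, put
$$\Xi=\int_Qw(x)\prod_{i=1}^j\kappa_{l_i}(x,X_i)\;M_x[Z_1,\dots,Z_j]\,dx.$$
Then $U$ is the average of $N^j$ copies of $\Xi$, centered in each argument. These copies are uncorrelated, and centering does not increase the second moment. Hence $\mathbb EU^2\le N^{-j}\,\mathbb E\,\Xi^2$.

Integrating the first kernel gives $|\Xi|\lesssim H^{-d}\prod_{i\ge2}l_i^{-d}$. The cells are nested, so $\Xi$ vanishes unless $X_1\in Q$ and each $X_i$ lies in the $l_i$-cell of $X_1$. This event has probability $O(H^d\prod_{i\ge2}l_i^d)$. Consequently,
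$$\mathbb EU^2\lesssim\frac1{nH^d}\prod_{i=2}^j\frac1{nl_i^d}.$$
If $j=2$, then $l_2\ge h_2$. If $j=3$, then $l_2=l_3=h_3$. The variance is therefore at most a constant times
$$\frac1{nH^d}+\frac1{n^2H^dh_2^d}+\frac1{n^3H^dh_3^{2d}}.\tag{11}$$

The first term is $O(\rho^2)$ by (7). If $h_2=H$ or $h_3=H$, the corresponding term is a power of the first, and is also $O(\rho^2)$. Otherwise, the second inequality in (7) gives
$$n^2H^dh_2^d\asymp n^2\rho^{\frac d\alpha+\frac d{2\beta}}\ge\rho^{-2},\qquad n^3H^dh_3^{2d}\asymp n^3\rho^{\frac d\alpha+\frac{3d}{4\beta}}\ge\rho^{-3}.$$
Thus (11) is $O(\rho^2)$, and the risk is $O(\rho)$. ∎

### B.2 Local Polynomial Weights

For the remaining upper bounds, let $P\in\mathcal P_0$ and take a dyadic $H\asymp\sigma_n^{1/\alpha}$. Then $nH^d\asymp\sigma_n^{-2}$. Let $Q$ be the $H$-cell containing $x_0$, and let $\mathbf b(x)$ be the vector of monomials of degree at most $m$ in $(x-x_0)/H$. For $J\subseteq\{1,\dots,n\}$, put
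$$\Gamma_J=\frac1{nH^d}\sum_{i\in J,\,X_i\in Q}\mathbf b(X_i)\mathbf b(X_i)^\top,\qquad w_i^J=\frac{\mathbf b(x_0)^\top\Gamma_J^{-1}\mathbf b(X_i)}{nH^d}\,\mathbb 1\{i\in J,\ X_i\in Q\}.$$
We set all the weights to zero unless $\Gamma_J\succeq c_1I$, where $c_1$ is chosen as follows.

Let $J_*=\{i:Y_i=*\}$. Since $p(x)v(*|x)\ge C(1/L,\dots,1/L)/L>0$, there is a constant $c_1>0$ with $\mathbb E\Gamma_{J_*}\succeq2c_1I$. By Chebyshev's inequality, the event $\Omega=\{\Gamma_{J_*}\succeq c_1I\}$ has probability $1-O(\sigma_n^2)$.

In all cases,
$$|w_i^J|\lesssim\mathbb 1\{X_i\in Q\}/(nH^d).\tag{12}$$
On $\Omega$, the weights reproduce polynomials of degree $m$ for every $J\supseteq J_*$. Hence, if $\|g\|_\alpha\lesssim1$, then on $\Omega$
$$\Big|\sum_iw_i^Jg(X_i)-g(x_0)\Big|\lesssim H^\alpha\,\frac{\#\{i:X_i\in Q\}}{nH^d}.\tag{13}$$
The right side has mean $O(\sigma_n)$.

### B.3 Black-Box Step 1

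By Lemma 1, the plug-in estimate $G_t(\tilde v(x_0))$ has error $O(\varepsilon)$.

Alternatively, define the pseudo-outcomes
$$U_i=G_t(\tilde v(X_i))+DG_t(\tilde v(X_i))[Z_i-\tilde v(X_i)].$$
They are bounded. By (2) and Taylor's formula,
$$\mathbb E[U_i\mid X_i]=F_1(t|X_i)+O(\varepsilon^2+1/n).$$
Take $\hat F(t)=\sum_iw_i^JU_i$ with $J=\{1,\dots,n\}$, so that the weights depend only on the covariates. By (12), $\sum_iw_i^J(U_i-\mathbb E[U_i|X_i])$ has second moment $O(\sigma_n^2)$. By (12) and (13), the remaining error on $\Omega$ has mean $O(\varepsilon^2+\sigma_n)$.

The better of the two estimators has risk $O(\varepsilon^2+\min\{\varepsilon,\sigma_n\})$. ∎

### B.4 Independent Risk

If risk 1 is independent, (1) becomes
$$v(t,1|x)=\lambda(t|x)\Pr(T\ge t\mid x),\qquad\lambda=f_1/S_1.$$
Here $\|\lambda\|_\alpha\lesssim1$ by (H2). Let $N_i(t)=\mathbb 1\{T^{(i)}\le t,\ \Delta^{(i)}=1\}$, where $(T^{(i)},\Delta^{(i)})$ is the outcome of individual $i$. Let $J(s)=\{i:T^{(i)}\ge s\}$ be the risk set. The processes
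$$M_i(t)=N_i(t)-\int_0^t\mathbb 1\{i\in J(s)\}\,\lambda(s|X_i)\,ds$$
are orthogonal martingales, and the weights $w_i^{J(s)}$ are predictable. Define
$$\hat\Lambda(t)=\sum_i\int_0^tw_i^{J(s)}\,dN_i(s).$$

By (12), the martingale part of $\hat\Lambda(t)$ has second moment $O(\sigma_n^2)$. Since $J(s)\supseteq J_*$, (13) shows that on $\Omega$ its compensator differs from $\int_0^t\lambda(s|x_0)\,ds$ by a quantity of mean $O(\sigma_n)$.

Thus $1-\exp(-\max\{\hat\Lambda(t),0\})$ has risk $O(\sigma_n)$ on $\mathcal P_0$. Together with the plug-in estimate of Appendix B.3, this gives the independent case of both upper bounds. ∎

## C Proofs of the Lower Bounds

### C.1 Proof of Lemma 3

Off the support of $\gamma$, including at $*$, we have $\bar v^\delta=v^0$. Put $\bar S^\delta=S^*$ on $[0,1/4]$. On $[1/4,1]$, let $\bar S^\delta$ solve
$$-\dot{\bar S}^\delta_k\,C_k(\bar S^\delta)=\bar v^\delta(t,k),\qquad k=1,\dots,K,\tag{14}$$
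starting from $S^*(1/4)$.

At $\delta=0$ the solution is $S^*$, which stays in a compact subset of the open cube on $[1/4,1]$. By smooth dependence on parameters, the solution exists for small $|\delta|$, stays in the open cube, and is smooth in $(t,\delta)$. It equals $S^*$ near $t=1/4$, so the two pieces join smoothly.

Each coordinate is decreasing because $\bar v^\delta>0$. By (14), the observed density of $\bar S^\delta$ equals $\bar v^\delta$ away from $*$. It also does so at $*$, since both densities have total mass one. Finally, $\bar v^\delta$ is even in $\delta$, and hence so is $\bar S^\delta$.

Put $\zeta=2\,\partial_\delta^2\bar S^\delta|_{\delta=0}$. The first derivative in $\delta$ vanishes at zero, and $2\,\partial_\delta^2\bar v^\delta|_{\delta=0}=\partial_z^2v^z|_{z=0}$. Differentiating (14) twice gives
$$C_k\dot\zeta_k+\dot S_k^*\sum_jC_{kj}\zeta_j=\dot S_k^*\,C_{k22}\,\gamma^2+\mathbb 1\{k=2\}\,C_{22}\,\frac{d}{dt}(\gamma^2),\tag{15}$$
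with the derivatives of $C$ evaluated at $S^*(t)$.

Substitute $\zeta=(C_{22}/C_2)\gamma^2\mathbf e_2+\omega$. The term containing $d(\gamma^2)/dt$ cancels, leaving
$$\dot\omega=\mathbf A(t)\,\omega+\gamma^2\,\mathbf a(t),\qquad\omega(1/4)=0.$$
Here $\mathbf A$ and $\mathbf a$ are bounded on $[1/4,1]$ and do not depend on $\gamma$. By Gronwall's inequality, $\sup_t|\omega(t)|\le c\int\gamma^2$, with $c$ independent of $\gamma$.

At $t=1/2$, equation (15) for $k=1$ reads
$$C_1\dot\zeta_1=\dot S_1^*\Big(C_{122}-\frac{C_{12}C_{22}}{C_2}-\sum_jC_{1j}\omega_j\Big).$$
By (6), the right side is nonzero once the support of $\gamma$ is short enough. Fix such a $\gamma$. Then $\zeta_1\not\equiv0$, and the expansion
$$\bar S_1^\delta-S_1^*=\tfrac14\delta^2\zeta_1+O(\delta^4)$$
completes the proof. ∎

### C.2 Proof of Proposition 1

**Membership.** All the survival functions used are small smooth perturbations of $S^*$. So Conditions 1 and 2 of Definition 1 hold for large $L$. Their observed densities are within $O(\sqrt r)$ of $v^0$.

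Under $P_\Theta$, only $f_2$ depends on $x$. It does so through the term $-\delta(x)\cos\Theta(x)\,\dot\gamma(t)$. Since $h\le H$, the derivatives of order $j$ in $x$ are $O(\sqrt r\,h^{-j})$. By (H3), the $\beta$-Hölder norm of this term is $O(\sqrt r\,h^{-\beta})$. This is $O(1)$ if $h\ge r^{1/(2\beta)}$.

Under $\bar P$, evenness and Taylor's formula show that the density of $\bar S_k^\delta$ is $f_k^*(t)+\delta^2g_k(t,\delta)$, where $f_k^*=-\dot S_k^*$ and $g_k$ is smooth. After substituting $\delta=\delta(x)$, the perturbation has derivatives $O(rH^{-j})$ in $x$. Its $\alpha$-Hölder norm is therefore $O(rH^{-\alpha})=O(1)$, which also bounds its $\beta$-Hölder norm. This proves the first claim.

**Separation.** Every $P_\Theta$ has $S_1=S_1^*$, and $\delta(x_0)=\sqrt r$. The second claim follows from Lemma 3.

**Divergence.** The covariates have the same law in all the models, so we condition on them. Define
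$$\psi_i=\frac{v^{\delta(X_i)\cos\Theta(X_i)}(Y_i)}{\bar v^{\delta(X_i)}(Y_i)}-1.$$
The two densities agree off the support of $\gamma$ and are bounded below on it. Hence $|\psi_i|\le c\sqrt r\le1$. Also, $\psi_i=0$ unless $X_i$ lies in the cube $Q'=x_0+[-H,H]^d$. Because $\Theta(X_i)$ is uniform modulo $2\pi$,
$$\mathbb E_\Theta\psi_i=0\quad\text{for every value of }Y_i.\tag{16}$$

Join two sample points in $Q'$ if their distance in the maximum norm is less than $2h$. Distinct connected components of this graph involve disjoint sets of the variables $\Theta_l$. So, under both laws, the outcomes in distinct components are independent, and the divergence is a sum over components.

The likelihood ratio of a component $A$ is $\ell_A=\mathbb E_\Theta\prod_{i\in A}(1+\psi_i)$. By (16), the linear terms in this product have mean zero. Thus $\ell_A=1$ if $|A|=1$, and in general $|\ell_A-1|\le2^{|A|}c^2r$. Since KL is at most $\chi^2$, a component of size $k\ge2$ contributes $O(4^kr^2)$.

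Every component contains a spanning tree, and there are $k^{k-2}$ trees on $k$ labelled vertices. The expected number of components of size $k$ is therefore at most
$$\binom nk\,k^{k-2}\,(2H)^d(4h)^{d(k-1)}\le3^k\,n(2H)^d\big(n(4h)^d\big)^{k-1}.$$
If $12\,n(4h)^d\le1/2$, summing over $k\ge2$ gives
$$\mathrm{KL}\lesssim r^2\,nH^d\sum_{k\ge2}12^k\big(n(4h)^d\big)^{k-1}\lesssim n^2H^dh^dr^2.\qquad∎$$

### C.3 Completion of the Proofs

We use Le Cam's argument. Suppose that two mixtures of sampling distributions each have a fixed target, and that the two targets are at $L^1$ distance $D$. By the triangle inequality, the two average risks of any estimator sum to at least $D(1-\mathrm{TV})$. If $\mathrm{KL}\le1/2$, Pinsker's inequality gives $\mathrm{TV}\le1/2$. The maximal risk is then at least $D/4$.

Below, $c_0$ is a sufficiently small constant. For Theorem 1 we take $\tilde v(x)\equiv v^0$.

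**The regression term.** For any copula, compare $S^*$ with
$$S^*+r\,\phi\big((x-x_0)/H\big)\,\gamma\,\mathbf e_1,\qquad H=r^{1/\alpha},$$
where $X$ is uniform. If risk 1 is independent, $u^*$ and $\gamma$ can be chosen arbitrarily. Both models lie in $\mathcal P_\beta$ by (H3), and their targets are at distance $\asymp r$.

Their conditional densities differ by a relative amount $O(r)$, and only for $x\in Q'$. Hence $\mathrm{KL}\lesssim nH^dr^2=nr^{2+d/\alpha}$. Taking $r=c_0\sigma_n$ gives the lower bound $\sigma_n$ in Theorem 2. Taking $r=c_0\min\{\varepsilon,\sigma_n\}$ gives the lower bound $\min\{\varepsilon,\sigma_n\}$ in Theorem 1.

The same argument with $\mathbf e_2$ and $H=r^{1/\beta}$ changes $\Pr(T>1/2\mid x_0)$, and hence $v(x_0)$, by order $r$. This gives the bound $n^{-1/(2+d/\beta)}$ for density estimation quoted in Section 4.

**The term $\varepsilon^2$ in Theorem 1.** Let risk 1 be dependent, and apply Proposition 1 with $r=c_0\varepsilon^2$. All its models are within $\varepsilon$ of $\tilde v$. The class $\mathcal P_0$ places no lower bound on $h$, so we can take $h$ small enough that $\mathrm{KL}\le1/2$. Therefore $\mathcal R_n(\varepsilon)\gtrsim\varepsilon^2$.

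**The rate $\rho_n$ in Theorem 2.** Let risk 1 be dependent. If (5) fails, then $\rho_n=\sigma_n$ and the regression bound suffices.

If (5) holds, take $r=c_0\rho_n$ and $h=r^{1/(2\beta)}$. Condition (5) implies $\alpha>2\beta$, so $h\le H$. It also implies
$$\frac d{2\beta}>1+\frac d{2\alpha}+\frac d{4\beta},$$
so $nh^d\to0$. Proposition 1 applies within $\mathcal P_\beta$ and gives
$$\mathrm{KL}\lesssim n^2r^{2+\frac d\alpha+\frac d{2\beta}}=c_0^{\,2+\frac d\alpha+\frac d{2\beta}}.$$
For small $c_0$ the divergence is at most $1/2$, and the minimax risk is $\gtrsim r\asymp\rho_n$. Together with Appendix B, this proves Theorems 1 and 2. ∎
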